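# Simulating Offline Algorithms on a Random Third: Online Assignment and MAX SAT in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A known number of Boolean variables arrive in random order and must be set irrevocably. We show that an online algorithm can reproduce exactly the outcome of the following experiment: run a given offline algorithm on a random third of the variables, and flip fair coins for the others. Nothing is assumed about the offline algorithm, and in this generality the constant $\frac13$ is optimal. For variables with $q$ values the threshold is $\frac1{q+1}$.

The simulation takes exponential time. It yields expected competitive ratios of $\frac{10}{13}$ for MAX SAT (with clause lengths revealed) and $\frac59$ for MAX CUT, and a $3^{-k}$ fraction of the maximum of any homogeneous multilinear polynomial of degree $k$ over $\{-1,1\}^n$. For degree two we also give a polynomial-time reduction that calls the offline algorithm at most once and loses a constant factor.

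## 1 Introduction

In online MAX SAT the variables of a CNF formula with nonnegative clause weights are presented one at a time. Each variable must be set before the next one appears, and the satisfied weight is compared with the offline optimum. An arriving variable reveals the names, weights and lengths of its clauses and its own sign in each. This is Model 1 of Pena and Borodin [16].

Johnson's greedy algorithm [10] works in this model, and Chen, Friesen and Zheng [5] determined its ratio to be $\frac23$. Poloczek and Schnitger [18] reached $\frac34$ with their randomized Slack–Algorithm; simpler algorithms followed in [21, 3, 19]. If an adversary chooses the order, then $\frac34$ is optimal even with unlimited computation. This was proved by Poloczek [17], and by Lalani [12] for the stronger model in which a variable reveals its clauses in full.

Much less is known when the order is random. Costello, Shapira and Tetali [6] showed that a random order lifts Johnson's algorithm above $\frac23$, but does not lift the greedy algorithm for MAX CUT above $\frac12$. By [18], Johnson's algorithm stays below $\frac34$. Lalani [12] asks whether any algorithm exceeds $\frac34$ in random order, even with full clause information.

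Behind this lies a more general question. A random order supplies a sample of the input, which can be solved offline. How much of such a solution can be turned into irrevocable decisions?

The answers we know of rely on special structure. Mathieu and Schudy [15] extend assignments of a small sample greedily, which succeeds on dense instances. Kesselheim et al. [11] repeatedly solve the part of a packing problem seen so far. Dong and Yoshida [7] turn offline algorithms of low average sensitivity into online learning algorithms. The recent solutions of the matroid secretary problem [20, 1] work with a virtual sample, whose distribution is established in [1] by a bijection. Our proof shares this last pattern, but it needs no exchange property, density or stability.

### 1.1 Our Contributions.

Let $V$ be a set of $n$ variables with distinct names and values in $[q]=\{0,\dots,q-1\}$, where $q\ge2$. Unless stated otherwise, the variables arrive in uniformly random order and the online algorithm knows $n$.

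A *rule* is an arbitrary family $y=(y^S)_{S\subseteq V}$ of assignments $y^S\in[q]^S$. Think of $y^S$ as the output of an offline algorithm on the part of the input revealed by $S$. (A randomized algorithm gives a rule once its coins are fixed.) An online algorithm may query $y^S$ only after all variables of $S$ have arrived.

We define a distribution $\mu_p(y)$ on $[q]^V$ as follows. Put each variable into $S$ independently with probability $p$. Assign $y^S$ to $S$, and give all other variables independent uniform values.

**Theorem 1.1.** *Let $q\ge2$ and $0\le p\le1$.*

*(a) If $p\le\frac1{q+1}$, then there is an online algorithm whose output has distribution exactly $\mu_p(y)$, for every $n$ and every rule $y$. It makes $O(n2^n)$ queries.*

*(b) If $p>\frac1{q+1}$ and $\varepsilon>0$, then there is an $n$ such that, for every online algorithm, there is a rule $y$ on $n$ variables for which the output has total variation distance at least $1-\varepsilon$ from $\mu_p(y)$.*

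For Boolean variables the algorithm sets roughly the first third of the arrivals to zero and the second third to one, without looking at the input. It then sets the last third so that, in hindsight, a random third of all variables was assigned by the rule.

To obtain competitive ratios we write the objective as a multilinear polynomial over $\{-1,1\}^V$. We say that it is *revealed online* if the coefficient of each nonconstant monomial is known once all its variables have arrived. Without its constant term, the polynomial measures the advantage over a random assignment. We write $W$ for the total weight of an instance and $\mathrm{Opt}$ for its optimum.

**Theorem 1.2.** *Online algorithms with exponential running time achieve the following in expectation.*

*(a) If $f$ is revealed online, then $\mathbb E[f(x)]\ge f(\pi/3)$ for every $\pi\in\{-1,1\}^V$. In particular, $\mathbb E[f(x)]\ge3^{-k}\max f$ if $f$ is homogeneous of degree $k$, and $\mathbb E[f(x)]\ge\frac19\max f$ if $f$ has degree at most two and no constant term.*

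*(b) For MAX CUT with nonnegative weights, where a vertex reveals its edges to earlier vertices, the cut has weight at least $\frac{4W+\mathrm{Opt}}9\ge\frac59\mathrm{Opt}$.*

*(c) For MAX SAT in Model 1 the satisfied weight is at least $\frac{10}{13}\mathrm{Opt}$. It is at least $\frac79\mathrm{Opt}$ if there are no unit clauses.*

Johnson's algorithm is the method of conditional expectations, which guarantees $f(0)$ in any order. By part (a), a random order raises this guarantee to the maximum of $f$ over the cube $[-\frac13,\frac13]^V$, whatever the degree and the signs of the coefficients. Part (c) answers the question of [12], since $\frac{10}{13}>0.769$. We do not claim that the ratios in Theorem 1.2 are optimal.

For $k=3$, part (a) cannot hold in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since beating the ratio $\frac12$ for MAX E3LIN by a constant is NP-hard [9]. For degree two we give an efficient reduction to the offline problem, based on a variant of Johnson's algorithm. Let $f_S$ be obtained from $f$ by setting all variables outside $S$ to zero.

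**Theorem 1.3.** *Let $f$ be revealed online, of degree at most two and without constant term, and let $\mathcal A$ be any offline algorithm for such polynomials. With at most one call to $\mathcal A$ and polynomially many further steps, an online algorithm achieves*
$$\mathbb E[f(x)]\ge\tfrac1{20}\,\mathbb E\big[f_S(\mathcal A(f_S))\big],$$
*where $S$ contains each variable independently with probability $\frac13$. If $\mathcal A$ is an $\alpha$-approximation, then the competitive ratio is at least $\frac{\alpha}{180}$.*

Here an arithmetic operation or a uniform random real counts as one step. Hence the $\Omega(1/\log n)$-approximation of Charikar and Wirth [4] for quadratic programming can be matched online in polynomial time, up to a constant factor. For MAX CUT we obtain the ratio $0.502$ in polynomial time.

### 1.2 Organisation of the Paper.

Section 2 is devoted to Theorem 1.1. After treating one variable in Sect. 2.1 and outlining the argument in Sect. 2.2, we construct the sample in Sect. 2.3. Parts (a) and (b) are proved in Sect. 2.4 and Sect. 2.5. Theorem 1.2 is derived in Sect. 3, and the appendix contains the proof of Theorem 1.3.

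## 2 An Exact Simulation

The algorithm draws $n$ independent uniform *cards* from $[q]\cup\{*\}$ and sorts them in the order $0,\dots,q-1,*$. The $i$th arriving variable receives the $i$th card. Since the arrival order is uniform, the cards $(c_v)_{v\in V}$ are independent and uniform.

Call $v$ *late* if $c_v=*$ and *early* otherwise. All early variables arrive before all late ones. An early variable is set to the value on its card.

### 2.1 A Single Variable.

Suppose that there is only one variable $v$ and that the rule recommends the value $\sigma$. If $v$ is late, we set it to $\sigma$. We declare $v$ to be in the sample if and only if $c_v=\sigma$, which has probability $\frac1{q+1}$.

The other $q$ cards produce each value exactly once: the cards in $[q]\setminus\{\sigma\}$ produce their own values, and $*$ produces $\sigma$. Conditioned on being outside the sample, $v$ is therefore uniform.

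Thus the sample consists of the early variables that happen to be right. The late variables follow the rule only to offset the early variables that are wrong.

### 2.2 An Overview of the Analysis.

With several variables this description is circular. The recommendations depend on the sample, and the sample depends on which cards match their recommendations. Moreover, adding one variable to $S$ may change $y^S$ completely.

We break the circle by a recursion over the variables and then count. Let
$$\Omega=\{(S,x): S\subseteq V,\ x\in[q]^V,\ x|_S=y^S\}.$$
Regardless of the rule,
$$|\Omega|=\sum_{S\subseteq V}q^{\,n-|S|}=(q+1)^n.\tag{2.1}$$
In a uniform element of $\Omega$, a given set $S$ appears with probability $\big(\frac1{q+1}\big)^{|S|}\big(\frac q{q+1}\big)^{n-|S|}$. Given $S$, the assignment $x$ is uniform outside $S$. Hence $x$ has distribution $\mu_{1/(q+1)}(y)$.

There are also $(q+1)^n$ card vectors. It therefore suffices to find an *injective* map $c\mapsto(S,x)\in\Omega$ for which $x$ can be computed online.

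### 2.3 How to Choose the Sample?

Number the variables $1,\dots,n$ in the order of their names. This numbering does not depend on the arrival order.

For $0\le j\le n$ and $T\subseteq\{j+1,\dots,n\}$ we define a set $K_j(T)$. It is the sample that we would select if its members larger than $j$ were prescribed to be $T$. Put $K_0(T)=T$, and for $j\ge1$ put
$$\sigma_j(T)=\text{the value of variable } j \text{ in } y^{K_{j-1}(T\cup\{j\})},\tag{2.2}$$
$$K_j(T)=\begin{cases}K_{j-1}(T\cup\{j\})&\text{if }c_j=\sigma_j(T),\\ K_{j-1}(T)&\text{otherwise.}\end{cases}\tag{2.3}$$
In words, we admit $j$ on trial, complete the sample, and keep the result if the rule then agrees with the card of $j$.

**Lemma 2.1.** *(a) $K_j(T)$ is the union of $T$ and a set of early variables from $\{1,\dots,j\}$. In particular, (2.2) is well defined.*

*(b) For a fixed rule and fixed $T$, the set $K_j(T)$ is determined by $c_1,\dots,c_j$, and $\sigma_j(T)$ is determined by $c_1,\dots,c_{j-1}$.*

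*(c) $K_j(T)$ can be computed once all early variables and all variables of $T$ have arrived. If $j$ has arrived as well, then $\sigma_j(T)$ can be computed. Each computation takes at most $2^j$ queries.*

*Proof.* Parts (a) and (b) follow by induction on $j$, since $c_j=\sigma_j(T)$ is possible only for early $j$.

For (c), a late variable $i$ satisfies $K_i(T')=K_{i-1}(T')$ for every $T'$. The recursion may therefore skip the late variables, and it needs to know neither their names nor their positions. It runs through the early variables by decreasing name. By (a), it queries only sets that consist of early variables and members of $T$.

Each level makes at most two recursive calls and one query, so at most $2^j-1$ queries are made in total. The claim for $\sigma_j(T)$ follows by applying this to $K_{j-1}(T\cup\{j\})$. □

We now define the sample and the recommendations by
$$S=K_n(\emptyset),\qquad T_j=S\cap\{j+1,\dots,n\},\qquad \sigma_j=\sigma_j(T_j).$$

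**Lemma 2.2.** *A variable $j$ belongs to $S$ if and only if $c_j=\sigma_j$. In that case $c_j=y^S_j$.*

*Proof.* We show along the way, by downward induction, that $S=K_j(T_j)$. This holds for $j=n$. Assume it for some $j\ge1$.

If $c_j=\sigma_j$, then $S=K_{j-1}(T_j\cup\{j\})$. By Lemma 2.1(a) we have $j\in S$ and hence $T_{j-1}=T_j\cup\{j\}$. Moreover, (2.2) reads $\sigma_j=y^S_j$.

If $c_j\ne\sigma_j$, then $S=K_{j-1}(T_j)$. By Lemma 2.1(a) we have $j\notin S$ and hence $T_{j-1}=T_j$.

In both cases $S=K_{j-1}(T_{j-1})$. □

### 2.4 The Card–Algorithm and Its Performance.

The complete algorithm is shown in Fig. 1. By Lemma 2.1 it works online and makes $O(n2^n)$ queries.

```
procedure CARD–ALGORITHM(rule y)
    draw n uniform cards from {0, ..., q-1, *} and sort them, with * last
    for each arriving variable j do
        c_j ← the next card
        if c_j ≠ * then
            x_j ← c_j
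        else                          ▷ all early variables have arrived
            S ← K_n(∅)                ▷ see (2.3)
            x_j ← σ_j({i ∈ S : i > j})   ▷ see (2.2)
```

Figure 1: The Card–Algorithm

*Proof of Theorem 1.1(a).* Let first $p=\frac1{q+1}$. By Lemma 2.2, every $j\in S$ is early and satisfies $x_j=c_j=y_j^S$. Thus $(S,x)\in\Omega$.

We recover the cards from $(S,x)$ in the order $c_1,c_2,\dots,c_n$. Suppose that $c_1,\dots,c_{j-1}$ are known. The set $T_j$ can be read off from $S$, so $\sigma_j$ is known by Lemma 2.1(b). By Lemma 2.2, an early variable $j\notin S$ has $x_j=c_j\neq\sigma_j$. A late variable lies outside $S$ and has $x_j=\sigma_j$. Therefore
$$c_j=\begin{cases}*&\text{if }j\notin S\text{ and }x_j=\sigma_j,\\ x_j&\text{otherwise.}\end{cases}$$
So the map $c\mapsto(S,x)$ is injective, and by (2.1) it is a bijection onto $\Omega$. Since $c$ is uniform, so is $(S,x)$, and $x$ has distribution $\mu_p(y)$.

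Now let $p<\frac1{q+1}$. Put each arriving variable into a set $M$ independently with probability $p(q+1)$, and draw an independent uniform spare value for it. Run the Card–Algorithm with the rule that, given $S$, assigns $y^{S\cap M}$ to $S\cap M$ and the spare values to $S\setminus M$.

The first case applies for every choice of $M$ and the spare values, so $S$ is independent of them. Hence $S\cap M$ contains each variable independently with probability $p$. Given $S\cap M$, all other variables are independent and uniform. □

Remark: The proof uses only the distribution of the cards and the fact that early variables precede late ones. An adversary may reorder the variables within these two groups.

### 2.5 Can the Sample Be Larger?

We construct a rule for which two requirements conflict. The sample must essentially have arrived by time $1-p$, so that enough variables remain to react to it. But until the sample has arrived its values can only be guessed. Together these force $p\le\frac{1-p}q$.

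*Proof of Theorem 1.1(b).* Choose $\delta>0$ with
$$p>\frac{1-p}q+9\delta,\tag{2.4}$$
and let $D=\lceil1/\delta\rceil$. The variables form layers $L_1,\dots,L_D$ of sizes $N_1,\dots,N_D$. Write $L_{<i}=L_1\cup\dots\cup L_{i-1}$. We choose the sizes successively, each sufficiently large in terms of $\delta$, $\varepsilon$ and the previous sizes.

For every $v\in L_i$ and $X\subseteq L_{<i}$ draw an independent uniform value $R(v,X)\in[q]$. The rule is
$$y^S_v=R(v,S\cap L_{<i})\qquad\text{for }v\in S\cap L_i .$$
Call an assignment $x$ *typical* if there is a set $S$ with $x|_S=y^S$ such that, for every $i$,

(i) $|S\cap L_i|\ge(p-\delta)N_i$, and

(ii) at least $\big(p+\frac{1-p}q-\delta\big)N_i$ variables $v\in L_i$ satisfy $x_v=R(v,S\cap L_{<i})$.

Fix $R$ and consider the experiment defining $\mu_p(y)$. Given $S\cap L_{<i}$, the two counts are binomial with success probabilities $p$ and $p+\frac{1-p}q$. By Hoeffding's inequality, the outcome is typical with probability at least $1-\varepsilon/2$.

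Now consider an online algorithm. Generate the order by independent uniform arrival times in $[0,1]$. Let $\tau(X)$ be the last arrival time in $X$, with $\tau(\emptyset)=0$. We claim that both of the following hold with probability at least $1-\varepsilon/2$ over $R$, the times and the algorithm's coins.

(A) For every $i$ and every interval $J$, at most $(|J|+\delta)N_i$ variables of $L_i$ arrive in $J$.

(B) For every $i$ and $X\subseteq L_{<i}$: if $m$ variables $v\in L_i$ arrive before $\tau(X)$, then at most $\frac mq+\delta N_i$ of them receive the value $R(v,X)$.

For (A) this is the Glivenko–Cantelli theorem. For (B), fix $i$ and $X$. Condition on the times, the coins, and all entries of $R$ other than $(R(v,X))_{v\in L_i}$. These remaining entries influence $y^S$ only if $S\supseteq X$, and no such set can be queried before $\tau(X)$. The decisions made before $\tau(X)$ are thus fixed, and the number of matches is binomial with parameters $m$ and $\frac1q$. By Hoeffding's inequality and a union bound, (B) fails with probability at most $\sum_i2^{|L_{<i}|}e^{-2\delta^2N_i}$. The claim follows from our choice of sizes.

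Assume that (A) and (B) hold and that the output is typical, as witnessed by $S$. The numbers $\tau_i=\tau(S\cap L_{<i})$, for $i=1,\dots,D+1$, are nondecreasing and lie in $[0,1]$. Hence $\tau_{i+1}-\tau_i\le\delta$ for some $i\le D$.

Say that $v\in L_i$ *matches* if $x_v=R(v,S\cap L_{<i})$. By (A) and (B), at most $(\frac{\tau_i}q+2\delta)N_i$ matching variables arrive before $\tau_i$. At most $(1-\tau_i+\delta)N_i$ variables of $L_i$ arrive afterwards. So (ii) gives
$$p+\frac{1-p}q-\delta\le\frac{\tau_i}q+1-\tau_i+3\delta .$$
Equivalently $\big(\tau_i-(1-p)\big)\big(1-\frac1q\big)\le4\delta$, and therefore $\tau_i\le1-p+8\delta$.

All variables of $S\cap L_i$ match and arrive by time $\tau_{i+1}$. At most $2\delta N_i$ of them arrive in $[\tau_i,\tau_{i+1}]$. So (i) gives
$$p-\delta\le\frac{\tau_i}q+4\delta\le\frac{1-p}q+8\delta,$$
contradicting (2.4).

The output is therefore typical with probability at most $\varepsilon/2$. By averaging, this also holds for some fixed $R$, and the corresponding rule proves the theorem. □

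## 3 What Does a Random Order Buy?

We first apply the simulation to arbitrary polynomials. For MAX SAT we then combine it with a greedy algorithm that protects unit clauses.

### 3.1 Polynomials and Cuts.

*Proof of Theorem 1.2(a) and (b).* Let $y^S$ be the lexicographically first maximizer of $f_S$ over $\{-1,1\}^S$. It can be computed once $S$ has arrived. Apply Theorem 1.1 with $q=2$ and $p=\frac13$.

Averaging $f$ over uniform values outside $S$ yields $f_S$. Hence, for every $\pi$,
$$\mathbb E[f(x)]=\mathbb E[f_S(y^S)]\ge\mathbb E[f_S(\pi)]=f(\pi/3).\tag{3.5}$$
The last equation holds since a monomial of degree $k$ survives in $f_S$ with probability $3^{-k}$. This settles the homogeneous case.

Let $f=f_1+f_2$ with $f_i$ homogeneous of degree $i$, and let $\pi$ be optimal. Then $f(\pi)\ge f(-\pi)$ implies $f_1(\pi)\ge0$, and so
$$f(\pi/3)=\tfrac13f_1(\pi)+\tfrac19f_2(\pi)\ge\tfrac19f(\pi).\tag{3.6}$$

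The weight of a cut is $\frac W2-\frac12\sum_{\{u,v\}}w_{uv}x_ux_v$. By (3.5) its expectation is at least $\frac W2+\frac19\big(\mathrm{Opt}-\frac W2\big)=\frac{4W+\mathrm{Opt}}9$. □

### 3.2 How to Protect Unit Clauses?

We assume that clauses are nonempty and contain each variable at most once. Fix an optimal assignment $\pi$, and let $\mathrm{Opt}_k$ be the weight of the clauses of length $k$ that $\pi$ satisfies. Let $\mathrm{Sat}$ be the weight satisfied by the online algorithm.

Consider the satisfied weight as a polynomial. A clause $C$ of weight $w_C$ contributes $\pm w_C2^{-|C|}$ to each nonconstant monomial in its variables. The sign depends only on the literals of the variables in that monomial. So the polynomial is revealed online in Model 1.

Its value at $\pi/3$ is the expected weight satisfied after flipping each bit of $\pi$ independently with probability $\frac13$. Thus the Card–Algorithm achieves
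$$\mathbb E[\mathrm{Sat}]\ge\sum_k\Big(1-\tfrac13\big(\tfrac23\big)^{k-1}\Big)\mathrm{Opt}_k .\tag{3.7}$$
The factor is at least $\frac79$ for $k\ge2$, but only $\frac23$ for $k=1$.

The next lemma makes up for this. As in [18, 21], we choose each assignment probability so that a potential does not drop in expectation, whichever value $\pi$ gives to the variable. The existence argument is in the spirit of Blackwell [2].

**Lemma 3.1.** *Let $\gamma_k=\frac{k+1}{2k}$. There is an online algorithm in Model 1 with $\mathbb E[\mathrm{Sat}]\ge\sum_k\gamma_k\mathrm{Opt}_k$ for every arrival order.*

*Proof.* Given a partial assignment, a satisfied clause has value $1$. A clause that is not yet satisfied and has $r$ unassigned literals has value $\gamma_r$ if $\pi$ makes one of these literals true, and value $0$ otherwise. The weighted sum of the values starts at $\sum_k\gamma_k\mathrm{Opt}_k$ and ends at $\mathrm{Sat}$.

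Suppose that the arriving variable $v$ is set to true with probability $t$. Consider a clause that is not yet satisfied, contains a literal $\ell$ of $v$, and has $r$ unassigned literals including $\ell$. Let $a\in\{t,1-t\}$ be the probability that $\ell$ becomes true.

If $\pi$ makes $\ell$ true, the expected change in the value of the clause is at least $\varphi_r(a)=a-\gamma_r$. If $\pi$ makes $\ell$ false, it is at least
$$\psi_r(a)=\begin{cases}a&\text{if }r=1,\\ \min\{a,\ a+(1-a)\gamma_{r-1}-\gamma_r\}&\text{if }r\ge2.\end{cases}$$
The two entries of the minimum correspond to the current values $0$ and $\gamma_r$. We claim that
$$a\,\varphi_r(a)+(1-a)\,\psi_r(a)\ge0.\tag{3.8}$$
If $\psi_r(a)=a$, the left side equals $a(1-\gamma_r)\ge0$. Otherwise it equals
$$a+(1-a)^2\gamma_{r-1}-\gamma_r\ \ge\ 1-\frac1{4\gamma_{r-1}}-\gamma_r=0 .$$

Let $\Lambda_1(t)$ be the weighted sum of these lower bounds under the assumption that $\pi$ makes $v$ true, and let $\Lambda_0(t)$ be the sum under the opposite assumption. Both functions are continuous and piecewise linear, and the algorithm can compute them without knowing $\pi$. Summing (3.8) gives
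$$t\Lambda_1(t)+(1-t)\Lambda_0(t)\ge0\qquad\text{for all }t\in[0,1].$$
Hence the closed sets $\{t:\Lambda_1(t)\ge0\}$ and $\{t:\Lambda_0(t)\ge0\}$ cover $[0,1]$. The first contains $1$ and the second contains $0$, so they intersect. The algorithm uses a common point $t$, and the expected change of the potential is nonnegative. □

*Proof of Theorem 1.2(c).* Without unit clauses, (3.7) suffices. In general, run the Card–Algorithm with probability $\frac9{13}$ and the algorithm of Lemma 3.1 with probability $\frac4{13}$. The coefficient of $\mathrm{Opt}_k$ becomes
$$\frac1{13}\Big(11+\frac2k-3\big(\tfrac23\big)^{k-1}\Big).$$
The bracket equals $10$ for $k=1,2$ and $\frac{31}3$ for $k=3$. It exceeds $10$ for $k\ge4$, since then $3(\frac23)^{k-1}<1$. □

## A Proof of Theorem 1.3

Write $f(x)=b\cdot x+Q(x)$ with $Q(x)=\frac12x\cdot Ax$, where $A$ is symmetric with zero diagonal. Let $h(x)=b+Ax$ be the gradient, and let $\|z\|_X=\sum_{v\in X}|z_v|$. We use the convention $\operatorname{sign}(0)=0$. If $x_v=0$, then the greedy decision $x_v=\operatorname{sign}h_v(x)$ increases $f$ by $|h_v(x)|$. For a 2CNF formula this is Johnson's decision, up to ties.

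We allow fractional outputs $z_v\in[-1,1]$, and unspecified coordinates are zero. The actual value of $v$ is an independently drawn sign with mean $z_v$. This preserves the expected objective, as our strategies never look at the rounded values.

By drawing and sorting $n$ reals, the algorithm gives the variables independent uniform arrival times in $[0,6)$. Let $B_i$ be the set of variables arriving in $[i-1,i)$, and put
$$S=B_1\cup B_2,\qquad U=B_3\cup B_4,\qquad F=B_5\cup B_6 .$$
When a strategy processes $U$ or $B_3$, we rescale the time window of that set to $[0,1]$ and write $\tau_v$ for the rescaled time of $v$. There are three strategies.

- **Fade.** Output zero on $S$ and compute $y=\mathcal A(f_S)\in\{-1,1\}^S$. Replace $y$ by $-y$ if $b\cdot y<0$, which only increases $f(y)=f_S(y)$. Then process $U$. Let $z(\tau)$ consist of the outputs made before time $\tau$, and put $u(\tau)=\frac{1-\tau}2y+z(\tau)$. Output $\operatorname{sign}h_v(u(\tau_v))$ for $v\in U$. Let $M=\mathbb E[f(z(1))]$.
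- **Repair.** Output independent uniform signs $\xi$ on $S$. Then process $B_3$. Let $\rho(\tau)$ consist of $\xi$ and the further outputs made before time $\tau$. Output $\operatorname{sign}(A\rho(\tau_v))_v$ for $v\in B_3$. Let $G=\mathbb E[f(\rho(1))]$.
- **Half-Repair.** Draw $\eta$ uniformly from $[0,1]$, simulate Repair, and write $\rho=\rho(\eta)$. Output $\frac{\xi+\rho}2$. Let $H=\mathbb E[f(\frac{\xi+\rho}2)]$.

The algorithm uses these strategies with probabilities $\frac2{10}$, $\frac7{10}$ and $\frac1{10}$. We have to show that
$$2M+7G+H\ge\tfrac12\mathbb E[f(y)].\tag{A.1}$$
Fade gradually replaces the virtual assignment $y$ by real decisions. It can fail when $y$ overfits the sample, and we show that the other two strategies then gain.

**Lemma A.1.** *(a) $\mathbb E[b\cdot\rho]=0$. (b) $\mathbb E\|A\rho\|_{B_i}=G$ for $i=4,5,6$. (c) $\mathbb E[\xi\cdot A\rho]\le4H$.*

*Proof.* Negating $\xi$ negates every $\rho(\tau)$. This proves (a) and shows that $f$ may be replaced by $Q$ in the definitions of $G$ and $H$. Also $\mathbb E[Q(\xi)]=0$, and therefore
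$$G=\mathbb E\sum_{v\in B_3}|(A\rho(\tau_v))_v|.$$
Fix $v$ and the times and signs of all other variables, and let $\rho'(\tau)$ describe the run without $v$. If $v\in B_3$, the two runs agree until $v$ arrives. If $v$ lies in a later block, they agree throughout. Hence $v$ contributes $\frac16\int_0^1|(A\rho'(\tau))_v|\,d\tau$ to both sides of (b).

For (c), expanding the quadratic form gives
$$\xi\cdot A\rho=4Q\big(\tfrac{\xi+\rho}2\big)-Q(\rho)-Q(\xi).$$
Since $Q(\rho)\ge Q(\xi)$ and $\mathbb E[Q(\xi)]=0$, the claim follows. □

We need the contraction principle [13] with an offset, a device also used in [14]. For a bounded set of vectors $(a_0,\dots,a_m)$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_a\Big(a_0+\sum_{i\ge1}\epsilon_i|a_i|\Big)\le\mathbb E\sup_a\Big(a_0+\sum_{i\ge1}\epsilon_ia_i\Big).\tag{A.2}$$
This follows by removing one absolute value at a time, using $|s|-|s'|\le\max\{s-s',s'-s\}$.

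**Lemma A.2.** *Split $S$ into $S_1$ and $S_2$ by independent fair coins. Let $P_1$ be the set of vectors supported on $S_2\cup U$ whose entries have absolute value at most $\frac12$ on $S_2$ and at most $\frac54$ on $U$. Then*
$$\Delta_1=\sup_{g\in P_1}\big(\|h(g)\|_{S_1}-\|h(g)\|_F\big)$$
*satisfies $\mathbb E[\Delta_1]\le3G$. The same holds for $P_2$ and $\Delta_2$, defined by exchanging $S_1$ and $S_2$.*

*Proof.* Each variable falls independently and uniformly into one of $S_1,S_2,B_3,\dots,B_6$. Condition on $T=S_1\cup B_5$ and on the other four sets. The vector $\epsilon$ that equals $1$ on $S_1$ and $-1$ on $B_5$ is then uniform on $T$. By (A.2),
$$\mathbb E[\Delta_1]\le\mathbb E\sup_{g\in P_1}\big(\epsilon\cdot h(g)-\|h(g)\|_{B_6}\big).$$
Imagine running Repair with $T,\epsilon,B_6$ in place of $S,\xi,B_3$, stopped at a uniform time. The result $\tilde\rho$ differs from $\epsilon$ only on $B_6$, where its entries have absolute value at most one. Hence, for every $g\in P_1$,
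$$\epsilon\cdot h(g)-\|h(g)\|_{B_6}\le\tilde\rho\cdot h(g)\le b\cdot\tilde\rho+\tfrac12\|A\tilde\rho\|_{S_2}+\tfrac54\|A\tilde\rho\|_U .$$
The tuple $(T,B_6,S_2,B_3,B_4)$ is distributed like $(S,B_3,B_4,B_5,B_6)$, so Lemma A.1 applies to $\tilde\rho$. The right side has expectation $0+\frac12G+\frac54\cdot2G=3G$. □

We now analyze Fade. Between arrivals, $f(u(\tau))$ has derivative $-\frac12y\cdot h(u(\tau))$. The arrival of $v\in U$ increases it by $|h_v(u(\tau_v))|$. Put $\bar u=\int_0^1u(\tau)\,d\tau$. Since $h$ is affine,
$$f(z(1))=f(y/2)+\sum_{v\in U}|h_v(u(\tau_v))|-\tfrac12\,y\cdot h(\bar u).$$
We have $f(y/2)\ge\frac14f(y)$, because $b\cdot y\ge0$. A variable is equally likely to lie in $U$ and in $F$. Comparing with the run without $v$, as in Lemma A.1(b), shows that the sum has expectation $\int_0^1\mathbb E\|h(u(\tau))\|_F\,d\tau$. By convexity this is at least $\mathbb E\|h(\bar u)\|_F$. Thus
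$$2M\ge\tfrac12\mathbb E[f(y)]-\mathbb E\big[y\cdot h(\bar u)-2\|h(\bar u)\|_F\big].\tag{A.3}$$

To bound the last term, run Repair on the same arrival times, with $\xi$ and $\eta$ drawn independently. Let $S_1=\{v\in S:\xi_v=y_v\}$ and $S_2=S\setminus S_1$. Given the times and $y$, this is a split by fair coins. Let $y_i$ be the restriction of $y$ to $S_i$, so that $y=y_1+y_2$ and $\xi=y_1-y_2$.

On $S$ we have $\bar u=y/4$ and $\rho=\xi$. On $U$ both vectors have entries in $[-1,1]$, and on $F$ both vanish. Consequently
$$g_1=\bar u-\tfrac14\rho\in P_1\qquad\text{and}\qquad g_2=\bar u+\tfrac14\rho\in P_2 .$$
We obtain
$$\begin{aligned}
y\cdot h(\bar u)&=y_1\cdot h(g_1)+y_2\cdot h(g_2)+\tfrac14\,\xi\cdot A\rho\\
&\le\|h(g_1)\|_F+\|h(g_2)\|_F+\Delta_1+\Delta_2+\tfrac14\,\xi\cdot A\rho\\
&\le2\|h(\bar u)\|_F+\tfrac12\|A\rho\|_F+\Delta_1+\Delta_2+\tfrac14\,\xi\cdot A\rho .
\end{aligned}$$
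By Lemmas A.1 and A.2, the last four terms have total expectation at most $G+3G+3G+H$. Together with (A.3) this proves (A.1).

If $\mathcal A$ is an $\alpha$-approximation and $\pi$ is optimal, then (3.5) and (3.6) give $\mathbb E[f(y)]\ge\alpha\,\mathbb E[f_S(\pi)]\ge\frac\alpha9\max f$. The competitive ratio is therefore at least $\frac\alpha{180}$. □

Remark: For MAX CUT let $f$ be the cut weight minus $\frac W2$, and let $\mathcal A$ run the $0.878$-approximation of Goemans and Williamson [8] on the subgraph induced by $S$. Every edge lies in this subgraph with probability $\frac19$, so $\mathbb E[f(y)]\ge\frac19\big(0.878\,\mathrm{Opt}-\frac W2\big)$. The expected weight of the online cut is then at least $\frac W2+\frac1{180}\big(0.878\,\mathrm{Opt}-\frac W2\big)\ge0.502\,\mathrm{Opt}$.
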